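# The Number of Defenders Needed in the Differential Game of Active Target Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Target-Attacker-Defender (TAD) game pits an Attacker against a slower Target that is protected by a Defender as fast as the Attacker. With one Defender, a hyperbola separates escape from capture. We take a state on the capture side and ask how many Defenders, launched together from the same point, are needed to save the Target. For simple motion in the plane with point capture, we determine this number at every such state, up to a factor that depends only on the speed ratio. On an explicit surface, and on one side of it, no finite number suffices. If the Attacker starts a small distance $\varepsilon$ behind a given point of that surface, the number needed has order $\varepsilon^{-1/2}$. The lower bound holds against all non-anticipative team strategies and comes from a guidance law that solves a telegraph equation. Consequently, the game cannot be decided by examining coalitions of any bounded size.

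## I. Introduction

Differential games [1] with many players are usually analyzed by solving small subgames and combining the outcomes [2]. This can be exact only if every winning team contains a small winning coalition. Zhao and Ji [3] recently proved such a statement for a stationary convex target. In the plane without obstacles, if defenders no slower than the attacker can protect it, then two of them can. They also showed that slow defenders, nonconvex targets, and obstacles can each destroy this bound.

In active target defense the protected object is a single point, but it maneuvers. The Barrier for one equally fast Defender was obtained in [4]; see also [5]. Garcia, Casbeer, and Pachter [6] studied the capture region $\mathcal R_c$ bounded by this Barrier, and showed by an example that pure pursuit can lose there. A game with two Defenders was considered in [7], and one with a surface Target in [8].

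The region $\mathcal R_c$ consists of the states at which the Attacker can reach every point of the Target's Apollonius disc before the Defender. The Attacker can also force capture arbitrarily close to that disc [9]. Since Defenders launched together from one point have the same dominance region, one might expect a salvo to be no better than one Defender, or at most two.

We show that no fixed number is enough, and we find the order of the number required. The setting is that of [6]: planar motion, point capture, equally fast Attacker and Defenders, and a speed ratio $0<\alpha<1$. We treat the speeds as upper bounds. Every state of $\mathcal R_c$ at which some salvo wins arises from a state of an explicit surface $\Gamma$ by moving the Attacker a distance $\varepsilon>0$ directly away from the Target. We prove that the smallest winning salvo has size

$$1+\sqrt{(1-z_0)^3\,\overline{DT}/\varepsilon}$$

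up to factors depending only on $\alpha$. Here $z_0=(\overline{DA}/(\alpha\overline{DT}))^{1/2}<1$ is evaluated at the state on $\Gamma$. Thus an arbitrarily slow motion of a point target destroys the coalition bound of [3].

Several classical ideas enter the proofs. They are constant-bearing pursuit [10], control with a guide [11], and the radial strategy and Besicovitch's side-switching evasion from the lion and man problem [12]. Curved optimal play with three collinear players appears in [13]. The main new step is a perturbation of radial pursuit that turns the gaps between the Defenders into a guaranteed gain of time.

Section II formulates the game. Sections III and IV construct the strategies of the two sides, and Section V combines them. Examples and conclusions follow in Sections VI and VII.

## II. The TAD Differential Game with $N$ Defenders

### A. Dynamics and termination

Identify the plane with $\mathbb C$, write $X\cdot Y$ for the Euclidean inner product, and put the launch point at the origin. The players follow Lipschitz paths with

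$$|\dot A|\le1,\qquad |\dot T|\le\alpha,\qquad |\dot D_j|\le1,\qquad D_j(0)=0\quad(1\le j\le N).$$

The initial state is $\mathbf x=(A_0,T_0)$, with $A_0\ne T_0$. Capture means $A=T$, and interception means $A=D_j$ for some $j$.

A team strategy is a non-anticipative map from paths of $A$ to paths of $T,D_1,\dots,D_N$. It wins if, for every path of $A$, capture can occur only after interception. The convention for ties will not matter. Let $N^*(\mathbf x)$ be the least $N\geq1$ for which a winning strategy exists, with $N^*=\infty$ if there is none. This number is invariant under rotations, reflections, and dilations that fix the origin.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The same applies to the constants implicit in $O(\cdot)$ and $\asymp$.

*Remark 1.* The team wins if, at some time before capture, a Defender is strictly closer to $T$ than $A$ is. The Target stops, and this Defender mirrors $A$ in their perpendicular bisector. The Attacker must cross that line to reach $T$, and is intercepted on it.

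### B. Game of Kind

The Apollonius disc $\{P:|P-T_0|\le\alpha|P-A_0|\}$ has center $(T_0-\alpha^2A_0)/(1-\alpha^2)$ and radius $\alpha|T_0-A_0|/(1-\alpha^2)$. On this disc, the affine function $|P|^2-|P-A_0|^2$ has minimum

$$\frac{|T_0|^2-(|T_0-A_0|+\alpha|A_0|)^2}{1-\alpha^2}.\tag{1}$$

One Defender wins when (1) is negative [4]. The capture region of [4], [6] is the set where it is positive:

$$\mathcal R_c=\{\mathbf x:\ |T_0-A_0|+\alpha|A_0|<|T_0|\}.\tag{2}$$

For $0\le z\le1$ define

$$b(z)=1-\alpha^2z^2,\qquad F(z)=1-\int_z^1\frac{d\zeta}{b(\zeta)}.$$

For states with $0<|A_0|\le\alpha|T_0|$ put

$$z_0=\sqrt{\frac{|A_0|}{\alpha|T_0|}},\qquad S(\mathbf x)=b(z_0)^2z_0F(z_0)|T_0|^2-|z_0T_0-A_0|^2.\tag{3}$$

The critical surface and the displaced states are

$$\Gamma=\{\mathbf x:\ 0<z_0<1,\ S(\mathbf x)=0\},\qquad \mathbf x^\varepsilon=\Big(A_0+\varepsilon\frac{A_0-T_0}{|A_0-T_0|},\ T_0\Big).$$

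The function $F(z)-z/(1+\alpha z)^2$ is negative at $0$ and positive at $1$. Its derivative $1/b-(1-\alpha z)/(1+\alpha z)^3$ is positive for $z>0$. Hence there is a unique $z_*\in(0,1)$ with

$$F(z_*)=z_*/(1+\alpha z_*)^2.\tag{4}$$

Since $|z_0T_0-A_0|\ge z_0(1-\alpha z_0)|T_0|$, the inequality $S(\mathbf x)\ge0$ implies $z_0\ge z_*$.

### C. Reference trajectories

On $[z_*,1]$ define

$$u=\sqrt{F/z},\quad w=zu,\quad \xi=\frac{1/u+bu}{2},\quad \eta=\frac{1/u-bu}{2z},\quad \nu=\sqrt{\alpha^2-\eta^2}.$$

We have $1/(1+\alpha z)\le u\le1$. The first inequality is equivalent to $\eta\le\alpha$, and the second gives $\eta>0$. Thus $\nu$ is real, and it vanishes only at $z_*$. Direct calculation gives

$$\begin{gathered}\xi-z\eta=bu,\qquad \xi+z\eta=1/u,\qquad \xi^2=b+z^2\eta^2=1-z^2\nu^2,\\ bu'=\eta,\qquad bw'=\xi.\end{gathered}\tag{5}$$

We also use

$$\sigma(z)=\int_z^1\frac{\nu}{bu}\,d\zeta,\qquad M=\frac{z^2u\nu}{b},\qquad k=\frac{\alpha^2u}{z\nu^3}\quad(z>z_*).$$

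Fix $z_0\in[z_*,1)$. For $F(z_0)\le t\le1$, define $z$ by $t=F(z)$, so that $\dot z=b$, and set

$$T^*=ue^{i\varphi^*},\qquad A^*=we^{i\varphi^*},\qquad \varphi^*=\sigma(z_0)-\sigma(z).$$

By (5), $\dot T^*=(\eta+i\nu)e^{i\varphi^*}$ has length $\alpha$ and $\dot A^*=(\xi+iz\nu)e^{i\varphi^*}$ has length $1$. The two spirals meet on the unit circle at time $1$, and $\sigma$ is the angle that remains to be swept.

Extend both paths back to time $0$ with constant velocities. Using $F=zu^2$ and (5) at $z=z_0$, we obtain

$$T^*(0)=u^2(\xi-iz\nu),\qquad A^*(0)=z^2u^2(\eta-i\nu).\tag{6}$$

The lengths of $T^*(0)$, $A^*(0)$, and $zT^*(0)-A^*(0)$ are $u^2$, $\alpha z^2u^2$, and $bwu^2$. Hence (6) is a state of $\Gamma$ with parameter $z_0$. Every state of $\Gamma$ with this parameter is similar to it, because (3) fixes the ratios of these three lengths.

Introduce the co-state $\lambda=\dot A^*/b$, held constant on the straight part. On the spiral, $\lambda\cdot A^*=ww'=(F+z/b)/2$. Its time derivative is $1/b=\lambda\cdot\dot A^*$, so $\dot\lambda\cdot A^*=0$. Differentiating $|\lambda|=1/b$ then gives

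$$\dot\lambda=\mu e_\perp,\qquad e_\perp=ie^{i\varphi^*},\qquad \mu=\frac{2\alpha^2}{b\nu}>0.\tag{7}$$

Since $M$ is the cross product of $A^*$ and $\lambda$, it follows that

$$\dot M=w\mu,\qquad dM/d\sigma=-2kM.\tag{8}$$

In particular $\mu$ is integrable and $\lambda$ is absolutely continuous, even when $z_0=z_*$.

Finally, let $\bar z=(1+z_*)/2$. On $[\bar z,1]$ the functions $u,\nu,M,k,\mu,-\sigma'$ are smooth and lie between $c$ and $C$. Put

$$z_1=\max(z_0,\bar z),\qquad s=\sigma(z_1),\qquad\text{so that}\quad s\asymp1-z_1\asymp1-z_0.\tag{9}$$

## III. Strategy of the Attacker

The Attacker will follow a fictitious player $G$, the guide, which is allowed to use the Target's current velocity. We first record two elementary facts.

**Lemma 1.** Let a point $Z$ move with speed at most $\gamma<1$, and let $r=|Z_0-G_0|>0$. By constant-bearing pursuit at unit speed, $G$ meets $Z$ at a time $t\in[r/2,\,r/(1-\gamma)]$ and a point $P$ such that

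$$(1-\gamma^2)t^2\le|P-G_0|^2-|P-Z_0|^2.\tag{10}$$

Moreover, $|P-Z_0|\le\gamma|P-G_0|$.

*Proof.* Let $p,q$ be the components of $\dot Z$ along and across $Z_0-G_0$. The guide uses the components $\sqrt{1-q^2}$ and $q$. The bounds on $t$ follow from

$$1\ge\sqrt{1-q^2}\ge\sqrt{1-\gamma^2+p^2}\ge|p|+1-\gamma.\tag{11}$$

The right side of (10) equals $(\int_0^t\sqrt{1-q^2})^2-(\int_0^tp)^2$. Thus (10) follows from (11) and Jensen's inequality. The last claim follows from (10) and $|P-Z_0|\le\gamma t$. $\square$

**Lemma 2.** Suppose that a non-anticipative rule assigns to each motion of the team a path $G$ of speed at most $1$, which starts at $A_0$ and ends at a time $t_f$ at $P=T(t_f)$. Suppose that, for a fixed $m>0$, there is always a time $t_1\le t_f$ with

$$|G(t_1)|-t_1\ge m,\qquad t_1+\min_j|P-D_j(t_1)|-t_f\ge m.\tag{12}$$

If $0<\varepsilon<m(1-\alpha)/(1+\alpha)$, then an Attacker starting within distance $\varepsilon$ of $A_0$ defeats every team strategy.

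*Proof.* The Attacker reaches $A_0$ by time $\varepsilon$ and then uses $A(t)=G(t-\varepsilon)$. At time $t_f+\varepsilon$ it is at $P$, within $\alpha\varepsilon$ of $T$. It then repeatedly flies to the position that $T$ occupies at the start of each leg. This gives capture by time $t_f+\varepsilon+\alpha\varepsilon/(1-\alpha)$. Each piece of the path depends only on earlier pieces of the play, so the play against a non-anticipative strategy is well defined.

For $t\le t_1$ we have $|A(t)|-t\ge|A(t_1)|-t_1\ge m-\varepsilon>0$, which excludes interception. Interception at a time $t\ge t_1$, no later than capture, would give

$$|P-D_j(t_1)|\le t-t_1+|t-t_f-\varepsilon|\le t_f-t_1+\varepsilon\frac{1+\alpha}{1-\alpha}.$$

This contradicts (12). $\square$

**Theorem 1.** There is $c_1=c_1(\alpha)>0$ with the following property. Let $0<|A_0|<\alpha|T_0|$, $S(\mathbf x)\ge0$, and $N\ge1$. An Attacker starting within distance $c_1(1-z_0)^3|T_0|/N^2$ of $A_0$ defeats every strategy of the Target and $N$ Defenders.

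*Proof.* Scale so that $|T_0|=1$. By (9) and Lemma 2, it suffices to construct a guide satisfying (12) with $m=cs^3/N^2$.

*Step 1: reaching the line from the origin to the Target.* Apply Lemma 1 to $Z=z_0T$, with $\gamma=\alpha z_0$. Since $z_*(1-\alpha)\le|z_0T_0-A_0|\le2$, the guide meets $Z$ at a time $t_0\asymp1$, at some point $I$. With $b,u$ evaluated at $z_0$, (10) and $S\ge0$ give

$$bt_0^2\le2I\cdot(z_0T_0-A_0)-bz_0^2\le b\,(2z_0u|I|-z_0^2)\le bu^2|I|^2.$$

As $I=z_0T(t_0)$, this says

$$|T(t_0)|\,w(z_0)-t_0\ge0.\tag{13}$$

In particular $|T(t_0)|\asymp1$.

*Step 2: the guidance law.* Write $T=ye^{i\varphi}$ and $\dot T=(p+iq)e^{i\varphi}$. From time $t_0$ on, let

$$G=z\,T\,e^{ih(z,\varphi)},\qquad z(t_0)=z_0.$$

The lead angle $h$ is zero until the time $t_1$ at which $z=z_1$. Afterwards it is a smooth function, chosen in Step 4, whose first derivatives are bounded by a small number $\beta$.

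If $\rho$ is the radial speed of $G$, then $y\dot z=\rho-zp$. The guide has unit speed when

$$\rho^2+z^2\big[q+h_z(\rho-zp)+h_\varphi q\big]^2=1.$$

Put $\rho_0=\sqrt{1-z^2q^2}\ge\sqrt{1-\alpha^2}$ and $\mathcal D=(\rho_0-zp)\partial_z+q\partial_\varphi$. For $\beta\le c$, the implicit function theorem gives a smooth root

$$\rho=\rho_0-\frac{z^2q}{\rho_0}\,\mathcal Dh+O(\beta^2).\tag{14}$$

The resulting equation for $z$ is measurable in $t$ and Lipschitz in $z$, so it defines a non-anticipative rule.

By (11), $\rho_0-zp\ge1-\alpha$. Hence $(1-\alpha)/2\le y\dot z\le2$ for small $\beta$. It follows that $|d\log y/dz|\le C$, and so $y\asymp1$ throughout. Thus $z$ increases to $1$ at a time $t_f$, and

$$t_1\asymp1,\qquad t_f-t_1\le Cs.\tag{15}$$

*Step 3: the unperturbed estimate.* By (5),

$$\frac d{dt}\big(yw(z)-t\big)=\frac{\xi\rho-z^2\eta p}{b}-1.\tag{16}$$

Let $H$ be the right side with $\rho_0$ in place of $\rho$, and let $\kappa=\alpha^2-p^2-q^2\in[0,1]$. Since $\rho_0^2=b+z^2(p^2+\kappa)$ and $\xi^2=b+z^2\eta^2$,

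$$(\xi\rho_0)^2-(b+z^2\eta p)^2=bz^2(p-\eta)^2+\xi^2z^2\kappa.$$

Therefore $|b+z^2\eta p|\le\xi\rho_0\le1$. Factoring the left side and using $\xi^2\ge b$, we get

$$H\ge\tfrac12z^2\big[(p-\eta)^2+\kappa\big]\ge0.$$

With (13), this shows that $yw-t\ge0$ at $t_1$. Moreover,

$$z-w\ge\frac{z-F}{2}=\frac12\int_z^1\Big(\frac1b-1\Big)d\zeta\ge c(1-z).$$

Hence $|G(t_1)|-t_1\ge cs$, which gives the first part of (12).

Let $d$ be the distance from $(p,q)$ to the nearer of the points $(\eta,\pm\nu)$. We have $\nu\,\big||q|-\nu\big|\le|q^2-\nu^2|\le2|p-\eta|+\kappa$. Since $\nu\ge c$ on $[\bar z,1]$, it follows that

$$H\ge cd^2\qquad(z\ge z_1).\tag{17}$$

*Step 4: choosing the lead angle.* At time $t_1$ the guide observes the Defenders. Rotate the coordinates so that $\varphi(t_1)=0$. Let $\theta_j$ be the polar angle of $D_j(t_1)$, chosen arbitrarily if $D_j(t_1)=0$. Set

$$\Sigma=\{\pm\theta_1,\dots,\pm\theta_N\}+2\pi\mathbb Z,\qquad \ell=\frac{s}{12N(1+s)}\asymp\frac sN.$$

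Convolve the indicator of $\{\varphi:\operatorname{dist}(\varphi,\Sigma)\ge2\ell\}$ with a standard even mollifier supported in $[-\ell,\ell]$, and multiply by $\delta\ell^2$. Here $\delta>0$ will be fixed later, and until then the constants do not depend on it. The resulting function $g$ is smooth, even, and periodic, and

$$0\le g\le\delta\min\{\ell,\operatorname{dist}(\cdot,\Sigma)\}^2,\qquad |g'|\le C\delta\ell,\qquad \int_{-s}^sg\ge\delta\ell^2s.\tag{18}$$

For the last bound, note that $g=\delta\ell^2$ outside a set of measure at most $12N\ell$ per period, and that at most $1+s$ periods cover $[-s,s]$.

Regard $k$ as a function of $\sigma\in[0,s]$ and solve the telegraph system

$$(\partial_\sigma\mp\partial_\varphi)\Phi^\pm=k\,(\Phi^\mp-\Phi^\pm),\qquad \Phi^\pm(0,\cdot)=g.\tag{19}$$

With $K(\sigma)=\int_0^\sigma k$, its integral form is

$$e^{K(\sigma)}\Phi^\pm(\sigma,\varphi)=g(\varphi\pm\sigma)+\int_0^\sigma k(\tau)e^{K(\tau)}\,\Phi^\mp\big(\tau,\varphi\pm(\sigma-\tau)\big)\,d\tau.$$

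Picard iteration from zero converges together with all $\varphi$-derivatives. It preserves the bounds $0\le\Phi^\pm\le\max g$ and $|\partial_\varphi\Phi^\pm|\le\max|g'|$, and the symmetry $\Phi^-(\sigma,\varphi)=\Phi^+(\sigma,-\varphi)$. Equation (19) then gives smoothness and $|\partial_\sigma\Phi^\pm|\le C\delta\ell$. Substituting $e^{K(\tau)}\Phi^-(\tau,\varphi)\ge g(\varphi-\tau)$ into the integral yields

$$\Phi^\pm(s,0)\ge e^{-K(s)}\int_0^sk(\tau)\,g(s-2\tau)\,d\tau\ge c\delta\ell^2s.\tag{20}$$

For $z_1\le z\le1$ define, with $\sigma=\sigma(z)$,

$$h=\frac{\Phi^--\Phi^+}{2M},\qquad f=\frac{\Phi^++\Phi^-}{2u}.$$

Both functions have $C^1$ norm at most $\beta=C\delta\ell$. By symmetry $h(z_1,0)=0$, so the guide is continuous at $t_1$. Also $h(1,\cdot)=0$, so $G(t_f)=T(t_f)$.

*Step 5: verification.* On $[t_1,t_f]$ let $U=y(w+f)-t$. Equations (14) and (16) give

$$\dot U=H+L(p,q)+O(\beta^2),\qquad L=pf+\mathcal Df-\frac{\xi z^2q}{b\rho_0}\,\mathcal Dh.$$

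We claim that $L$ vanishes at $(p,q)=(\eta,\pm\nu)$. At these points $\rho_0=\xi$, and

$$\mathcal D=bu\,\partial_z\pm\nu\,\partial_\varphi=-\nu(\partial_\sigma\mp\partial_\varphi).$$

By (5) and (8), $\mathcal Du=u\eta$ and $\mathcal DM=2\nu kM$. Since $\Phi^\pm=uf\mp Mh$,

$$uL=\mathcal D(uf)\mp M\mathcal Dh=\mathcal D\Phi^\pm\pm2\nu kMh=\mathcal D\Phi^\pm+\nu k(\Phi^\mp-\Phi^\pm).$$

This is zero by (19).

On the disc $p^2+q^2\le\alpha^2$, the function $L$ is Lipschitz with constant $C\beta$. Thus $|L|\le C\beta d$. By (17), for every velocity of the Target,

$$\dot U\ge cd^2-C\beta d-C\beta^2\ge-C\delta^2\ell^2.$$

Step 3 and (20) give $U(t_1)\ge c\delta\ell^2s$. Write $P=T(t_f)$ and $R=|P|\asymp1$. Using (15) and $f(1,\cdot)=g$, we conclude that

$$R+Rg(\varphi(t_f))-t_f=U(t_f)\ge(c\delta-C\delta^2)\,\ell^2s.\tag{21}$$

*Step 6: the Defenders arrive late.* Fix $j$. Put $D=D_j(t_1)$ and $D'=t_1e^{i\theta_j}$, and let $\theta\in[0,\pi]$ be the angle between $P$ and $D'$. Since $|D|\le t_1$, we have both $|P-D|\ge R-|D|$ and $|P-D|\ge|P-D'|-t_1+|D|$. Average these inequalities and use $|P-D'|^2=(R-t_1)^2+4Rt_1\sin^2(\theta/2)$. This gives

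$$t_1+|P-D|-R\ge\frac{|P-D'|-(R-t_1)}2\ge\frac{Rt_1}{R+t_1}\sin^2\frac\theta2\ge c\operatorname{dist}(\varphi(t_f),\Sigma)^2.$$

By (18), the last expression is at least $Rg(\varphi(t_f))$ when $\delta$ is small. Now fix $\delta=\delta(\alpha)$ small enough for this, for Step 2, and for the coefficient in (21) to be positive. Then

$$t_1+\min_j|P-D_j(t_1)|-t_f\ge c\ell^2s\ge cs^3/N^2.$$

This is the second part of (12). $\square$

*Remark 2.* System (19) describes the Goldstein–Kac process [14]. In the present game it corresponds to a Target that reverses its sense of rotation at random, at rate $k$. Its final polar angle has a continuous component of mass of order $s$, spread over an interval of length $2s$. Approximating that component by $N$ points costs order $s(s/N)^2$ in mean square, as in quantization theory [15]. The lead angle $h$ converts this average into a gain against every Target path.

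## IV. Strategy of the Target and the Defenders

The Target will fly the reference spiral and reverse its sense of rotation whenever a scheduled check finds the Attacker ahead of it. With a suitable schedule, the exponentially many possible paths share only a few endpoints.

**Theorem 2.** For every $\mathbf x\in\Gamma$ and $\varepsilon>0$,

$$N^*(\mathbf x^\varepsilon)\le C\Big(1+\sqrt{(1-z_0)^3|T_0|/\varepsilon}\Big).$$

*Proof.* By similarity, take $\mathbf x$ to be the state (6), for which $1/4\le|T_0|\le1$. In this proof put $t_0=F(z_0)$ and $t_1=F(z_1)$. Then $t_0\ge c$ and $1-t_0\le Cs$.

*Step 1: the Target's strategy.* Fix an integer $n\ge1$. Divide $[t_1,1]$ into $n$ intervals, on each of which $\varphi^*$ increases by $\Delta=s/n$. Each such interval $J$ satisfies

$$\int_J\mu\,dt\le Cs/n.\tag{22}$$

If $t_0<t_1$, also divide $[t_0,t_1]$ into finitely many intervals satisfying (22). This is possible because $\mu$ is integrable. The left endpoints of all these intervals are the check times.

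The Target uses $T=QT^*$, where $Q$ is a piecewise constant orthogonal map, initially the identity. Put

$$X=Q^{-1}A-A^*,\qquad E=\lambda\cdot X.$$

If $e_\perp\cdot X>0$ at a check time, compose $Q$ on the right with the reflection in the line through $0$ and $T^*$. This reflection fixes the current points $T^*$ and $A^*$. Hence $T$ and $|X|$ are continuous, and $e_\perp\cdot X\le0$ just after every check. Since $\lambda\cdot e_\perp=z\nu/b\ge0$, a reflection does not increase $E$.

*Step 2: the Target stays ahead.* On the spiral, $\lambda\cdot(T^*-A^*)=\xi(u-w)/b\ge0$. On the straight part this quantity decreases at a rate of at least $1-\alpha$. It is therefore nonnegative on $[0,1]$, and at least $(1-\alpha)t_0$ at time $0$. Consequently,

$$E(0)\le-c\varepsilon,\qquad |\lambda|\,|T-A|\ge\lambda\cdot(T^*-A^*-X)\ge-E.\tag{23}$$

Between checks let $v=\dot X$. Since $|\dot A^*+v|\le1=|\dot A^*|$, we have $\lambda\cdot v\le-|v|^2/2$. By (7),

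$$\dot E\le\mu\,e_\perp\cdot X-\tfrac12|v|^2,$$

where the first term is absent before $t_0$. For $t$ in a check interval $J$, the bound $|\dot e_\perp|\le2$ gives

$$e_\perp\cdot X(t)\le\int_{J\cap[0,t]}\big(|v|+2|X|\big).$$

Fix $t\le1$ and let $V=(\int_0^t|v|^2)^{1/2}$. Then $|X|\le\varepsilon+V$ on $[0,t]$. Sum over the check intervals, using (22), $1-t_0\le Cs$, and the Cauchy–Schwarz inequality. The result is

$$E(t)\le-c\varepsilon+\frac Cn\big(s^{3/2}V+\varepsilon\big)-\frac{V^2}{2}\le-c\varepsilon+\frac{C\varepsilon}{n}+\frac{Cs^3}{n^2}.$$

Take $n=\lceil C_2(1+\sqrt{s^3/\varepsilon})\rceil$. For all sufficiently large $C_2=C_2(\alpha)$, (23) now gives

$$|T(t)-A(t)|\ge c\varepsilon\qquad(0\le t\le1),\tag{24}$$

with $c$ independent of $C_2$.

*Step 3: placing the Defenders.* Measure the Target's polar angle $\varphi$ continuously, with $\varphi(t_0)=0$. On each of the last $n$ intervals it changes by $\pm\Delta$. Hence $T(1)$ lies on the unit circle at one of the $n+1$ angles

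$$\varphi(t_1)+(2j-n)\Delta,\qquad 0\le j\le n.\tag{25}$$

If $z_0\ge\bar z$, then $t_1=t_0$ and these angles are known in advance. Send one Defender straight to each endpoint. They all arrive at time $1$.

If $z_0<\bar z$, then $s$ and $t_1$ depend only on $\alpha$. All angles (25) lie in $[-\sigma(z_*),\sigma(z_*)]$. Send Defenders radially outward at unit speed, one for each multiple of $2\Delta$ in $[-\sigma(z_*)-2\Delta,\sigma(z_*)]$. This takes at most $Cn$ Defenders. At time $t_1$, round each angle (25) down to a multiple of $2\Delta$ and direct the corresponding Defender to that endpoint. Distinct angles receive distinct Defenders. Each has to travel at most

$$\sqrt{(1-t_1)^2+4\Delta^2}\le1-t_1+Cs^3/n^2.$$

In both cases, some Defender is within $Cs^3/n^2\le C\varepsilon/C_2^2$ of $T$ at time $1$. For large $C_2$, (24) shows that it is strictly closer to $T$ than $A$ is. By Remark 1 the team wins, with at most $Cn$ Defenders. $\square$

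## V. The Number of Defenders in $\mathcal R_c$

The two bounds match, and they cover every state of $\mathcal R_c$ at which a salvo can win.

**Theorem 3.** Let $0<\alpha<1$. Uniformly over $\mathbf x\in\Gamma$ and $\varepsilon>0$,

$$N^*(\mathbf x^\varepsilon)\asymp1+\sqrt{\frac{(1-z_0)^3\,|T_0|}{\varepsilon}},\tag{26}$$

where $z_0$ is the parameter of $\mathbf x$. Every state of $\mathcal R_c$ with $|A_0|<\alpha|T_0|$ and $S<0$ equals $\mathbf x^\varepsilon$ for exactly one such pair $(\mathbf x,\varepsilon)$. At every other state of $\mathcal R_c$, $N^*=\infty$.

*Proof.* If $N$ Defenders win from $\mathbf x^\varepsilon$, Theorem 1 gives $\varepsilon>c_1(1-z_0)^3|T_0|/N^2$. Together with $N\ge1$ and Theorem 2, this proves (26).

Next take a state of $\mathcal R_c$ with $|A_0|<\alpha|T_0|$ and $S<0$, and slide the Attacker toward $T_0$. By (2), the Attacker positions belonging to $\mathcal R_c$ form a convex set that contains $T_0$ and omits $0$. When the Attacker first reaches the circle $|A|=\alpha|T_0|$, (2) gives

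$$S=(1-\alpha^2)^2|T_0|^2-|T_0-A|^2>0.$$

So it has already crossed $\Gamma$. If the segment met $\Gamma$ twice, the crossing farther from $T_0$ would have $N^*<\infty$ by Theorem 2 and $N^*=\infty$ by Theorem 1. The pair is therefore unique.

If $|A_0|<\alpha|T_0|$ and $S\ge0$, then $N^*=\infty$ by Theorem 1.

It remains to treat states of $\mathcal R_c$ with $|A_0|\ge\alpha|T_0|$. Let the guide use constant-bearing pursuit of $T$. By Lemma 1, it meets $T$ at a point $P$ of the Apollonius disc, and

$$|P|^2-t_f^2\ge\Psi(P):=|P|^2-\frac{|P-A_0|^2-|P-T_0|^2}{1-\alpha^2}.$$

The only critical point of $\Psi$ is $(T_0-A_0)/(1-\alpha^2)$, at distance $|A_0|$ from the center of the disc. By (2) and $|A_0|\ge\alpha|T_0|$, the radius of the disc is less than $|A_0|$. Thus the minimum of $\Psi$ over the disc is attained on the boundary. There $\Psi=|P|^2-|P-A_0|^2$, which is at least the positive number (1). Hence $|P|-t_f$ has a positive lower bound independent of the team's motion, and Lemma 2 applies with $t_1=0$ for every $N$. $\square$

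**Corollary 1.** Let the launch point, the Attacker, and the Target be collinear in this order. Put $r=|A_0|/|T_0|\in(0,1)$ and $r_*=\alpha z_*^2$. Then $N^*=\infty$ for $r\ge r_*$, and

$$N^*\asymp(r_*-r)^{-1/2}\qquad(0<r<r_*).$$

In particular, for every $0<\alpha<1$ and every integer $n\ge1$, there is a state at which a finite team of Defenders wins but every subteam of at most $n$ Defenders loses.

*Proof.* These states lie in $\mathcal R_c$ by (2). For $r<\alpha$, (3) and (4) show that $S$ has the sign of $r-r_*$. Apply Theorem 3 with $\varepsilon=(r_*-r)|T_0|$, and let $r\uparrow r_*$. $\square$

## VI. Examples

*Example 1.* The speed ratios used in the examples of [6] are $0.5$ and $0.7$. For $\alpha=0.5$, (4) gives $z_*\approx0.347$ and $r_*\approx0.060$. For $\alpha=0.7$, it gives $z_*\approx0.490$ and $r_*\approx0.168$. A salvo launched directly behind the Attacker can save the Target exactly when $r<r_*$. Winning at $r=r_*-\varepsilon$ takes on the order of $\varepsilon^{-1/2}$ Defenders.

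*Example 2.* Away from the threshold, a single check can suffice. Let $\alpha=0.5$, $A_0=1$, and $T_0=22$, which is a state of $\mathcal R_c$. Two Defenders fly to $31\pm6.9i$ and arrive before time $31.76$.

The Target flies along the real axis and reaches $31$ at time $18$, when $\operatorname{Re}A\le19$. It then heads for the Defender's destination on the opposite side of the axis from $A$, choosing either one if $A$ is on the axis. It arrives at time $31.8$. The Attacker cannot be there before time $18+\sqrt{12^2+6.9^2}>31.84$, so it cannot meet the Target on the way either. The team wins by Remark 1.

## VII. Conclusions

For the planar point-capture game with equally fast Defenders launched together from one point, the smallest winning salvo has been determined throughout $\mathcal R_c$, up to a factor depending only on $\alpha$. Its finite values are unbounded, and they diverge with exponent $1/2$ at the surface $\Gamma$. The one-Defender Barrier therefore cannot be extended to teams by testing coalitions of any fixed size. We have not determined the leading constant in (26), the exact Barrier for a fixed $N\ge2$, or the corresponding exponent in three dimensions.
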